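# Square-Root Routing Is a Ratchet: Sharp Scaling Exponents for Router Optimization in Sparse MoEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The router of a sparse Mixture-of-Experts (MoE) is trained on noisy data by backpropagation through soft top-$k$ gates. A signed square root of the router gradient (`SqrtGD`) gives exponential convergence in a noiseless model with hard boundaries, but in pretraining it produces both gains and divergence. We analyze the stochastic algorithm for a top-$k$ MoE with a fully trainable router and any number of smooth experts, learning a continuous hard-routed target. No schedule lets `SGD` recover the target with a loss exponent above $3/5$. A broad class of gradient transforms, as well as square-root routing with momentum, cannot exceed $3/4$. Both bounds are sharp. The square root acts as a *ratchet*: it converts forces that cancel along the routing boundaries into a force on the router norm, with an explicit strength $\Gamma$. If $\Gamma>0$, `SqrtGD` locally attains every exponent below $3/4$ and beats every `SGD` schedule. If $\Gamma<0$, it is expelled from arbitrarily accurate solutions. Both cases occur on open sets of input densities. For two experts, exchanging their noise levels reverses the sign.

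## 1 Introduction

A sparse MoE evaluates only a few experts per token, so its accuracy depends on where a small linear router places the boundaries between them (Shazeer et al., 2017). Anonymous (2026) showed that, for a continuous piecewise linear target, the loss is cubic in the displacement of a hard boundary. Gradient descent then converges as $t^{-3}$, whereas `SqrtGD` converges geometrically. Their momentum version, square-root gradient routing (***SR***), improved several language-model runs and destabilized others.

That theory uses the exact derivative with respect to a boundary whose normal is fixed. A practical router has soft gates, learns all of its weights, and receives noisy gradients. Anonymous (2026) leave soft top-$k$ routing, stochastic gradients and momentum open. We address two questions in that setting:

*How fast can a transformation of the router gradient make an MoE learn?*
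*Does the square root improve the scaling exponent over tuned `SGD`?*

**A limit on router optimization.** The cubic geometry survives soft routing, with the gate width acting as one more displacement (Theorem 1). The router norm must therefore diverge. Gradients are almost orthogonal to the router, so they grow its norm slowly while their noise disturbs the boundaries. This limits the loss exponent to $3/5$ for `SGD` and to $3/4$ for general gradient transforms (Theorem 2).

**From boundary forces to scaling exponents.** A coordinatewise square root destroys this orthogonality. The forces from different parts of a boundary can then balance in every direction except the radial one. The remaining force either sharpens the gates at the optimal exponent or softens them until accuracy is lost (Theorem 3).

**Contributions.**

- We prove almost-sure limits on the loss exponent of top-$k$ MoEs. They allow arbitrary expert training, adaptive learning rates and adaptive batch sizes. We also treat ***SR*** with momentum.
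- We show that `SqrtGD` can approach the limit $3/4$, and that it can fail on problems where `SGD` converges. One scalar decides between the two, and it is generically nonzero for bias-free routers with unequal expert noise (Theorem 4).

## 2 Related Work

**Theory of MoE training.** Convergence guarantees cover clustered data (Chen et al., 2022), sigmoid-routed teachers (Liao & Kyrillidis, 2025) and separated Gaussian gates (Candocia et al., 2026). Rastegar (2026) compares soft and hard routing risks through the mass near routing ties. These works do not determine how the router optimizer affects the loss exponent.

**Softmax scaling laws.** Liu et al. (2026) derive a $t^{-1/3}$ law from slow logit growth. Kühn et al. (2026) analyze online softmax classification in a thermodynamic limit, including learning-rate schedules. We borrow their split into alignment and residual, and their rescaling of the boundary layer. Lee et al. (2026) find that different optimizers share the optimal data exponent $1/3$ in a softmax model. Our $3/5$ is the analogue of this law for a cubic loss, and we show that the exponent for routers does depend on the optimizer.

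**Nonlinear gradient transforms.** Coordinatewise powers appear in the Powerball method (Yuan et al., 2019). Sign transforms can be unstable or biased (Sethares et al., 1988; Karimireddy et al., 2019). The bias studied here arises under symmetric label noise and can improve the scaling exponent.

## 3 Routing Geometry and Convergence Analysis

### 3.1 Problem Setup and Preliminaries

For $x\in\mathcal X\subset\mathbb R^d$, let $\tilde x=(1,x)$, or $\tilde x=x$ for a *bias-free* router. The logits are $s=W\tilde x\in\mathbb R^K$. Fix $2\le k\le K$. The gates $p_j$ are the softmax of the $k$ largest logits and are zero for the other experts. Ties are broken by index. The output is
$$f(x)=\sum_j p_j(x)h_j(x),\qquad h_j(x)=h(x;\theta_j).$$
Adding a common row to $W$ has no effect, so we center all router matrices and updates to have rows summing to zero. Matrix norms are Frobenius norms. Positive constants $c,C$ may depend on the fixed problem and optimizer.

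The teacher has parameters $(W^\star,\theta^\star)$ with $\|W^\star\|=1$. It selects $j^\star(x)=\arg\max_j s_j^\star(x)$ and outputs $f^\star=h^\star_{j^\star}$. Labels are $f^\star(x)+\sigma_{j^\star(x)}\xi$, where $\sigma_j>0$ and $\xi$ is an independent standard Gaussian. Write $e=f-f^\star$ and $L=\mathbb Ee^2$. The teacher's cells and facets are
$$\mathcal C_j=\{x\in\mathcal X:s_j^\star=\max_l s_l^\star\},\qquad \mathcal F_{ij}=\{y\in\operatorname{int}\mathcal X:s_i^\star=s_j^\star>s_l^\star\ \text{for }l\ne i,j\}.$$
Let $n_{ij}$ be the normal vector along which $s_i^\star-s_j^\star$ increases at unit rate.

**Assumption 1 (Inputs).** *The set $\mathcal X$ is compact and convex with nonempty interior, and $\tilde x\neq0$ on it. The input density $\pi$ is continuous and positive on $\mathcal X$.*

**Assumption 2 (Rigid routing).** *Every cell has nonempty interior. The slopes $\nabla s_j^\star$ are distinct and no three are collinear. Every centered $Z$ with $(Z_i-Z_j)\tilde y=0$ on all facets $\mathcal F_{ij}$ is a multiple of $W^\star$.*

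The last condition follows from the others if all pairs of cells share a facet. In that case $Z_i-Z_j=c_{ij}(W_i^\star-W_j^\star)$, and summing around triangles makes the $c_{ij}$ equal.

**Assumption 3 (Continuity and slope gaps).** *The map $h$ is $C^2$, and the coordinates of $\nabla_\theta h(\cdot\,;\theta_j^\star)$ are linearly independent on $\mathcal C_j$. The target is continuous, and $\alpha_{ij}=n_{ij}\cdot\nabla(h_i^\star-h_j^\star)$ does not vanish on $\mathcal F_{ij}$.*

Affine experts with $f^\star=\max_j s_j^\star$ are an example.

**Router gradients.** Step $t$ draws $B_t$ fresh tokens. Backpropagation returns the batch mean $g_t$ of
$$(e(x)-\sigma_{j^\star}\xi)\,J(x),\qquad\text{where row $j$ of $J$ is }p_j(h_j-f)\tilde x^\top .$$
Let $\varphi(u)=\operatorname{sgn}(u)|u|^\rho$ act coordinatewise, with $0<\rho\le1$. The update $W_{t+1}=W_t-\eta_t\varphi(g_t)$ is `SGD` for $\rho=1$ and `SqrtGD` for $\rho=1/2$.

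**Coordinates.** Write $Z^{\rm r}=\langle Z,W^\star\rangle$ and $PZ=Z-Z^{\rm r}W^\star$. Define
$$\lambda=W^{\rm r},\quad V=PW,\quad \tau=1/\lambda,\quad \delta=\tau\sqrt{1+\|V\|^2},\quad \varepsilon=\|\theta-\theta^\star\|,$$
with $\delta=\infty$ if $\lambda\le0$. Thus $\delta$ combines the gate width and the boundary displacement. A run *recovers the teacher* if $\delta_t,\varepsilon_t\to0$. Its *exponent* is $\liminf_t(-\log L_t)/\log n_t$, where $n_t=1+\sum_{i<t}B_i$.

### 3.2 The Cubic Geometry and the Limits of Gradient Transforms

**Theorem 1 (Cubic geometry of top-$k$ routing).** *For sufficiently small $\delta$ and $\varepsilon$,*
$$L\asymp\delta^3+\varepsilon^2,\qquad \langle\nabla_\theta L,\theta-\theta^\star\rangle\ge c\varepsilon^2-C\delta^4 .$$

The proof is in Appendix A.

**Gradient transforms.** A *gradient transform* is an update $W_{t+1}=W_t-\Phi_t(g_t)$. The odd map $\Phi_t$ and the batch size $B_t\le Cn_t$ may be chosen from the past. We require
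$$\|\Phi_t(g)\|\le\psi_t(\|g\|),\qquad \langle\Phi_t(g),g\rangle\ge c_0\,\psi_t(\|g\|)\,\|g\|, \tag{1}$$
for a fixed $c_0>0$ and a nondecreasing concave $\psi_t$ with $0\le\psi_t(r)\le Cn_t^Cr^c$ on $[0,1]$. This includes `SGD`, `SqrtGD`, clipping and uniformly well-conditioned preconditioning, with any polynomially bounded adaptive learning rates.

**Momentum.** We also consider
$$u_t=\gamma u_{t-1}+g_t,\qquad W_{t+1}=W_t-\eta_t\varphi(u_t), \tag{2}$$
with $0<\gamma<1$ and fixed batch size. Here $\eta_t>0$ is deterministic and polynomially bounded, and $\eta_{t+1}/\eta_t\to1$. For $\rho=1/2$, this is ***SR*** without its numerical offset and clipping.

**Theorem 2 (Limits on the exponent).** *Fix any initialization and any nonanticipating rule for the experts. Almost surely, a run that recovers the teacher has exponent*

1. *at most $3/5$ under `SGD`, and under (2) with $\rho=1$;*
2. *at most $3/4$ under any gradient transform, and under (2) with any $\rho$.*

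In particular, geometric convergence does not survive in this setting. Appendix B gives the proof.

### 3.3 The Square-Root Ratchet

Let $\operatorname{sig}$ be the logistic function and set
$$A(b)=\int_{\mathbb R}(u+b)_+^{1+\rho}\operatorname{sig}(-u)\operatorname{sig}'(u)^\rho\,du,\qquad \Psi_{ij}(b)=\sigma_j^{\rho-1}A(b)-\sigma_i^{\rho-1}A(-b).$$
With $\mathbf e_j$ the standard basis of $\mathbb R^K$, define the *boundary force*
$$F(V)=\sum_{i<j}\int_{\mathcal F_{ij}}\Psi_{ij}\big((V_i-V_j)\tilde y\big)\,(\mathbf e_i-\mathbf e_j)\varphi(\tilde y)^\top\,d\mu_{ij}(y), \tag{3}$$
where $d\mu_{ij}=|\alpha_{ij}|^{1+\rho}\|n_{ij}\|\,\pi\,dy$ and $dy$ is surface measure. To leading order, $\mathbb E\varphi(g)$ is a positive constant times $\tau^{2+\rho}F(V)$ (Lemma 2).

Call $V^\circ\perp W^\star$ a *stable equilibrium* if $PF(V^\circ)=0$ and every eigenvalue of the Jacobian of $PF$ there has positive real part. Its *ratchet strength* is
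$$\Gamma=-\langle F(V^\circ),W^\star\rangle .$$
For `SGD`, $V^\circ=0$ is a stable equilibrium, since $\Psi_{ij}$ is odd and rigidity makes the Jacobian positive definite. Its strength is zero, because $(\mathbf e_i-\mathbf e_j)\tilde y^\top\perp W^\star$ on $\mathcal F_{ij}$. This orthogonality generally fails when $\tilde y$ is replaced by $\varphi(\tilde y)$.

**Theorem 3 (Acceleration or expulsion).** *Fix a batch size, a stable equilibrium $V^\circ$, and $a\in(\frac{1-\rho}4,1)$. From step $t_0$, update the router by $W_{t+1}=W_t-t^{-a}\varphi(g_t)$. Simultaneously train the experts by `SGD` with learning rate $(\log t)/t$. Put*
$$\beta=\frac{1-a}{3+\rho}\quad(\rho<1),\qquad \beta=\frac{1-a}5\quad(\rho=1).$$
*There are $r_0,L_0>0$, independent of $t_0$, with the following property. Suppose that initially $t_0^\beta\le\lambda\le2t_0^\beta$, $\|V-V^\circ\|\le r_0$ and $\varepsilon^2\le\tau^3/2$. Then, with probability tending to one as $t_0\to\infty$:*

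1. *If $\rho=1$ or $\Gamma>0$, the run recovers the teacher and $L_t\asymp t^{-3\beta}$ for all $t\ge t_0$.*
2. *If $\Gamma<0$, then $L_t\ge L_0$ at some finite time, although $L_{t_0}=O(t_0^{-3\beta})$.*

Thus `SGD` attains every exponent in $(0,3/5)$. When $\Gamma>0$, `SqrtGD` has
$$L_t\asymp t^{-6(1-a)/7},\qquad 1/8<a<1.$$
For $a<3/10$ it beats every `SGD` schedule in Theorem 2, and its exponent tends to $3/4$ as $a\downarrow1/8$. Appendix C contains the proof.

### 3.4 Both Signs Occur

**Theorem 4 (Existence and sign of the ratchet).** *Let $\rho<1$. Suppose the router is bias-free, the $\sigma_j$ are distinct, and every facet normal has at least three nonzero coordinates.*

1. *A stable equilibrium exists if $\rho$ is close enough to $1$. For $K=2$ and $d=3$, there is exactly one for every $\rho$.*
2. *At any stable equilibrium, a nonzero sign of $\Gamma$ persists under uniformly small changes of $\pi$. If $\Gamma=0$, arbitrarily small changes of $\pi$ produce either sign.*
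3. *For $K=2$, exchanging $\sigma_1$ and $\sigma_2$ replaces $(V^\circ,\Gamma)$ by $(-V^\circ,-\Gamma)$.*

Unequal noise makes the force at a facet point vanish only at a fixed nonzero logit offset. A bias-free router cannot supply that offset everywhere on the facet. Local forces therefore persist at equilibrium, and their radial components need not cancel. The proof is in Appendix D.

**Example (One ReLU).** Take two affine experts, a bias-free router, $\mathcal X=[1,2]^3$, $f^\star=(x_1+x_2-2x_3)_+$, and two different noise levels. For an open dense set of densities, one assignment of the noise levels lets `SqrtGD` attain every exponent below $3/4$, and the other expels it. The supremum of the exponents of `SGD` is $3/5$ under both assignments.

## 4 Discussion and Limitations

**Scope of the theory.** Theorem 2 concerns the asymptotics of one run and does not exclude tuning to a single finite horizon. It does not cover `Adam`. Theorem 3 is local and has no momentum. We assume the correct number of experts, renormalized gates and no auxiliary losses. Assumption 2 excludes three or more segments on a line.

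**Relation to pretraining.** We report no experiments. Theorem 3 shows that the same transform can accelerate or destabilize training, but it does not establish that this mechanism caused the outcomes reported by Anonymous (2026). Its proof uses the rarity of boundary tokens within a batch, and we expect the effect to weaken when every batch contains many of them.

## 5 Conclusion

Under noisy top-$k$ training, the supremum of the attainable loss exponents is $3/5$ for `SGD`. For gradient transforms it is at most $3/4$. The square root approaches this limit when its radial force points outward, and it undoes an accurate solution when that force points inward.

## A Proof of Theorem 1

**Step 1. Bound the routing error.** Put $\Delta_j=s^\star_{j^\star}-s_j^\star$ and $\nu=\sqrt{1+\|V\|^2}$. We have $p_j\le e^{s_j-s_{j^\star}}\le e^{-\lambda\Delta_j+C\nu}$ and $p_j\le p_j^{1/\nu}$. Together with the bounded density, this gives
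$$p_j\le Ce^{-\Delta_j/\delta},\qquad \mathbb P(j\ne j^\star,\ \Delta_j\le u)\le Cu. \tag{4}$$
Moving $x$ toward a fixed interior point of $\mathcal C_j$ shows that $\operatorname{dist}(x,\mathcal C_j)\le C\Delta_j$. The function $h_j^\star-f^\star$ is Lipschitz and vanishes on $\mathcal C_j$, so $|h_j^\star-f^\star|\le C\Delta_j$. Hence $R=\sum_jp_j(h_j^\star-f^\star)$ satisfies
$$|R|\le C\delta\sum_{j\ne j^\star}e^{-\Delta_j/(2\delta)},\qquad \mathbb E|R|\le C\delta^2,\qquad \mathbb ER^2\le C\delta^3 .$$

**Step 2. Prove the matching lower bound.** In each nonempty facet fix a closed disc (a point if $d=1$). Consider $x=y+\ell n_{ij}$ in a thin cylinder over it. For small $\delta$, experts $i,j$ are the student's top two there, and the other gates are $O(e^{-c\lambda})$. Moreover,
$$|h_i^\star-h_j^\star|\ge c|\ell|,\qquad s_i-s_j=\lambda'\ell+b(y),$$
where $\lambda'\asymp\lambda$ and $b(y)=(V_i-V_j)\tilde y$.

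Take $\ell$ of sign opposite to $b(y)$ with $\lambda'|\ell|\le1+|b(y)|$. The wrong expert then has gate at least $c$, so $|R|\ge c|\ell|-Ce^{-c\lambda}$. Integration gives
$$\mathbb ER^2\ge c\tau^3\sum_{\rm discs}\int(1+|b|)^3dy-Ce^{-c\lambda}.$$
By rigidity, $(\sum\int|b|^3)^{1/3}$ is a norm on $\{V\perp W^\star\}$. Thus $\mathbb ER^2\ge c\delta^3$.

**Step 3. Add the expert error.** Write $e=R+G$, with $G=\sum_jp_j(h_j-h_j^\star)=O(\varepsilon)$. By (4), $G$ differs from $h_{j^\star}-h^\star_{j^\star}$ by $O(\varepsilon\sqrt\delta)$ in $L^2$. Taylor's theorem and Assumption 3 give $\mathbb EG^2\asymp\varepsilon^2$. The cross term satisfies $|\mathbb ERG|\le C\varepsilon\delta^2=o(\delta^3+\varepsilon^2)$, which proves the first claim.

Finally, $\langle\nabla_\theta f,\theta-\theta^\star\rangle=G+O(\varepsilon^2)$. Hence $\langle\nabla_\theta L,\theta-\theta^\star\rangle\ge c\varepsilon^2-C\varepsilon\delta^2$, and Young's inequality proves the second claim. ∎

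## B Proof of Theorem 2

We use two standard facts (Williams, 1991, §§12.13–12.15).

- A martingale with square-integrable increments is almost surely $O(1)+o(\text{its predictable variation})$.
- For adapted variables in $[0,1]$, the partial sums and the partial sums of conditional means almost surely either both converge or have ratio tending to one. This is Lévy's Borel–Cantelli lemma.

**Lemma 1 (Odd maps have small means).** *If $z\sim\mathcal N(m,\mathrm{Id})$ and $U$ is an odd function of $z$, then $\|\mathbb EU\|^2\le\|m\|^2\,\mathbb E\|U\|^2$.*

*Proof.* Let $q_\pm$ be the densities of $\pm z$. Then $\mathbb EU=\frac12\int U(\sqrt{q_+}+\sqrt{q_-})(\sqrt{q_+}-\sqrt{q_-})$. Apply Cauchy–Schwarz and $\int(\sqrt{q_+}-\sqrt{q_-})^2=2(1-e^{-\|m\|^2/2})\le\|m\|^2$. ∎

### B.1 Gradient Transforms

**Step 1. Fix a rate to exclude.** Fix $\beta\in(1/5,1)$ for `SGD`, or $\beta\in(1/4,1)$ in general. Suppressing the index $t$, set
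$$D=n^{-\beta},\quad \omega=D\log^2n,\quad \zeta=e^{-\frac12\log^2n},\quad (\kappa,w)=\begin{cases}(1,\omega^2)&\text{for SGD},\\(1/D,D)&\text{in general.}\end{cases}$$
Let $\mathcal S$ be the event that eventually $\delta\le D$, $L\le D^3$ and $\varepsilon\le1$. By Theorem 1 and a union over rational $\beta$, it suffices to prove $\mathbb P(\mathcal S)=0$. All estimates below are for large $t$.

In this appendix, $\mathbb E_t$ conditions on the past and on the inputs of batch $t$. Put $I_t=\sum_{\rm batch}e^2/\sigma_{j^\star}^2$. Since $B_t\le Cn_t$,
$$\mathbb E\sum_tw_tI_t\mathbf 1\{L_t\le D_t^3\}\le C\,\mathbb E\sum_tB_tn_t^{-1-c}<\infty .$$
Thus on $\mathcal S$ we have $\sum_tw_tI_t<\infty$ and $\omega^2(1+I)\to0$.

**Step 2. Bound the radial gradient.** Suppose $\delta\le D$ and $\varepsilon\le1$. We have $J^{\rm r}=-\sum_jp_j(h_j-f)\Delta_j$. Splitting at $\Delta_j=\omega$ and using (4) gives
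$$|J^{\rm r}|\le C(\omega\|J\|+\zeta^2).$$
The gradient $g$ is conditionally Gaussian. Put $M^2=\mathbb E_t\|g\|^2$ and $\widehat M=\max(M,\zeta)$. The standard deviation of $g^{\rm r}$ is at most $C\omega\widehat M$. By Cauchy–Schwarz, its mean is at most $\sqrt I$ times its standard deviation in absolute value. Therefore
$$|\mathbb E_tg^{\rm r}|\le C\omega\sqrt I\,\widehat M,\qquad \mathbb E_t(g^{\rm r})^2\le C\omega^2(1+I)\widehat M^2. \tag{5}$$

**Step 3. Exclude large steps.** Put $U=\Phi(g)$ and $S=\psi(M)$. Gaussianity gives $\mathbb E_t\|g\|^4\le3M^4$, and concavity then gives $\mathbb E_t\|U\|^4\le CS^4$.

Suppose $M>0$ and $\mathbb E_t(g^{\rm r})^2\le(c_0M/16)^2$. By the Paley–Zygmund and Markov inequalities, with conditional probability at least $1/8$ we have both $\|g\|\ge M/2$ and $|g^{\rm r}|\le c_0M/4$. On that event, (1) gives
$$\|PU\|\ge\tfrac12c_0\psi(\|g\|)\ge c\max(S,\|U\|). \tag{6}$$
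If also $\delta\le D$ and $S>C_1\lambda D$, with $C_1$ large, then (6) implies $\|V-PU\|>D(\lambda+\|U\|)$. This forces $\delta_{t+1}>D_{t+1}$.

By (5) and Lévy's lemma, on $\mathcal S$ we eventually have $S\le C_1\lambda D$ whenever $M\ge\zeta$. If $M<\zeta$, then $S\le n^{-3}\le\lambda D$.

**Step 4. Bound the growth of the norm.** Define
$$Q=\lambda^2-\kappa\|V\|^2,\qquad X=\frac{-2\lambda U^{\rm r}+(U^{\rm r})^2+2\kappa\langle V,U\rangle-\kappa\|PU\|^2}{Q}.$$
When $\delta\le D$, we have $\lambda^2/2\le Q\le\lambda^2$. Since $\kappa_t$ is nondecreasing, on $\mathcal S$ eventually
$$\log(Q_{t+1}/Q_t)\le X_t. \tag{7}$$

Let $\mathcal A_t$ be the event that $\delta\le D$, $L\le D^3$, $\varepsilon\le1$, $S\le C_1\lambda D$ and $\omega^2(1+I)\le c_1$, for a small constant $c_1$. It is known before the labels are drawn, and it holds eventually on $\mathcal S$.

On $\mathcal A_t\cap\{M\ge\zeta\}$, (6) gives $\mathbb E_t\|PU\|^2\ge cS^2$. The term $\mathbb E_t(U^{\rm r})^2$ is at most half of $c\kappa S^2$. This follows from (5) for `SGD`, and from $\kappa\to\infty$ in general. Lemma 1, together with (5) for `SGD`, gives
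$$\lambda|\mathbb E_tU^{\rm r}|+\kappa|\langle V,\mathbb E_tU\rangle|\le C\lambda\sqrt{\kappa wI}\,S .$$
Set $Y=X+c_2\kappa\|U\|^2/\lambda^2$ with $c_2$ small. Young's inequality and the bounds $\kappa D\le1$, $\kappa S\le C_1\lambda$ yield
$$\mathbb E_tY\le CwI-c\kappa S^2/\lambda^2,\qquad \mathbb E_tY^2\le C\kappa S^2/\lambda^2 .$$
On $\mathcal A_t\cap\{M<\zeta\}$, we have $\mathbb E_t|Y|\le Cn^{-3}$, which is summable. The negative drift dominates a multiple of the predictable variation, so the martingale fact gives
$$\sup_T\sum_{t\le T}\mathbf 1_{\mathcal A_t}\big(X_t+c_2\kappa_t\|U_t\|^2/\lambda_t^2\big)<\infty\quad\text{a.s.} \tag{8}$$
By (7), $Q_t$ is bounded on $\mathcal S$. But $Q_t\ge1/(2D_t^2)\to\infty$ there. Hence $\mathbb P(\mathcal S)=0$. ∎

### B.2 Momentum

We work on $\mathcal S$, where $I_t$ is bounded. Constants in $O(\cdot)$ may be random.

**Step 1. Control the buffer.** Gaussian tails and Borel–Cantelli show that eventually $\|g_t\|\le M_t\log t$ and $|g_t^{\rm r}|\le C\omega_t\widehat M_t\log t$. Put $\overline M_t=\max(\widehat M_t,\sqrt\gamma\,\overline M_{t-1})$. Summing (2) gives
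$$\|u_t\|=O(\overline M_t\log t),\qquad u_t^{\rm r}=o(\overline M_t).$$
Call $t$ a *record* if $\overline M_t=\widehat M_t$. There are infinitely many records, since $\zeta_t$ decays more slowly than any geometric sequence.

At a record with $M_t\ge\zeta_t$, the buffer $u_t$ is conditionally Gaussian. It satisfies $\mathbb E_t\|u_t\|^2\ge M_t^2/(1+I_t)$ and $\mathbb E_t(u_t^{\rm r})^2=o(M_t^2)$. Step 3 of B.1, applied to $u_t$, gives $\eta_t\overline M_t^\rho=O(\lambda_tD_t)$ at these records. At the other records this bound is immediate.

Between late records, $\eta_t\overline M_t^\rho(\log t)/D_t$ decays geometrically, so the router moves by $o(\lambda)$ in total. Consequently, at all large times,
$$\eta_t(\|u_t\|^\rho+M_t^\rho)=O(\lambda_tD_t\log t),\qquad \lambda_{t+1}/\lambda_t\to1 .$$
Decrease $\beta$ slightly within its allowed range. The first quantity is now $o(\lambda_tD_t)$, and $\delta_t=o(D_t)$.

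**Step 2. Remove the buffer.** Define
$$\tilde\eta_t=\sum_{i\ge0}\gamma^{\rho i}\eta_{t+i}\asymp\eta_t,\qquad \widetilde W_t=W_t-\tilde\eta_t\varphi(\gamma u_{t-1}).$$
Homogeneity gives $\widetilde W_{t+1}=\widetilde W_t-U_t-E_t$, where
$$U_t=\tilde\eta_t\varphi(g_t),\qquad E_t=\tilde\eta_t[\varphi(u_t)-\varphi(\gamma u_{t-1})-\varphi(g_t)].$$
Hölder continuity gives $\|E_t\|\le C\eta_t\min(\|u_{t-1}\|,\|g_t\|)^\rho$.

By Step 1, $\|\widetilde W_t-W_t\|=o(\lambda_tD_t)$. Compute $Q$ and $X$ from $\widetilde W_t$, and add the conditions $\tilde\delta\le D$ and $S\le C_1\tilde\lambda D$ to $\mathcal A_t$. The derivation of (8) is unchanged, while (7) gains the term $C\|E_t\|/\lambda_t$. For $\rho=1$ this term is zero, and the proof is complete.

**Step 3. Absorb the remainder for $\rho<1$.** Call a step *active* if one of its tokens has $\Delta_j\le\omega_t$ for some $j\ne j^\star$. This event is independent of the past and has probability at most $C\omega_t$. On inactive steps, (4) makes $\|U_t\|+\|E_t\|$ summable.

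Apply Lévy's lemma, and then expand $u_{t-1}$ using subadditivity of $r^\rho$. Consecutive values of $\omega_t\eta_t/\lambda_t$ have ratio tending to one, so
$$\sum_{t\le T}\frac{\|E_t\|}{\lambda_t}\le O(1)+C\sum_{t\le T}\frac{\omega_t\eta_t\|u_{t-1}\|^\rho}{\lambda_t}\le O(1)+C\sum_{t\le T}\frac{\omega_t\|U_t\|}{\lambda_t}.$$
On active steps use $C\omega\|U\|/\lambda\le\frac12c_2\kappa\|U\|^2/\lambda^2+C'\omega^2D$. The first term is absorbed by (8). The second has expected sum at most $C\sum_t\omega_t^3D_t$, which is finite because $\beta>1/4$. Thus $Q_t$ is again bounded on $\mathcal S$, a contradiction. ∎

## C Proof of Theorem 3

In this appendix, $\mathbb E_t$ conditions only on the past.

**Lemma 2 (Mean update).** *Let $\lambda\to\infty$ with the batch size $B$ fixed. Uniformly over bounded $V$ and $\varepsilon^2\le\tau^3$,*
$$\mathbb E\varphi(g)=B^{1-\rho}\,\mathbb E|\xi|^{1+\rho}\;\tau^{2+\rho}\,(F(V)+o(1)),\qquad \mathbb E\|\varphi(g)\|^N\le C_N\tau^{1+N\rho}\quad(N\ge1).$$
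*For $\rho=1$, also $-\mathbb Eg^{\rm r}\asymp\tau^4$.*

*Proof.* Step 1 of Appendix A gives $|e|\le C\tau$ and
$$\|J\|+\lambda|J^{\rm r}|\le C\tau\sum_{j\ne j^\star}e^{-c\lambda\Delta_j}. \tag{9}$$
This and (4) imply the moment bounds.

Suppose first that $B=1$. The map $\varphi$ is multiplicative, and differentiating the Gaussian density gives
$$\mathbb E_\xi\varphi(e-\sigma\xi)=\mathbb E|\xi|^{1+\rho}\,\sigma^{\rho-1}e+O(e^2).$$
Partition $\mathcal X$ by the teacher's top two experts $\{i,j\}$. On each piece substitute $x=y+\tau rn_{ij}$, with $y$ in their tie hyperplane. The Jacobian is $\tau\|n_{ij}\|$. By (9), the rescaled integrand is dominated by $Ce^{-c|r|}$ on a bounded set of $y$.

The hyperplane meets $\operatorname{int}\mathcal X$, so $\partial\mathcal X$ has measure zero in it. So do triple ties, by Assumption 2. Hence only $y\in\mathcal F_{ij}$ contributes to the limit. For such $y$, with $b=(V_i-V_j)\tilde y$,
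$$\lambda J\to\alpha_{ij}r\operatorname{sig}'(r+b)(\mathbf e_i-\mathbf e_j)\tilde y^\top,\qquad \lambda e\to\alpha_{ij}r\big(\operatorname{sig}(r+b)-\mathbf 1\{r>0\}\big).$$
The noise level is $\sigma_i$ for $r>0$ and $\sigma_j$ for $r<0$. Integration over these half-lines gives $-\sigma_i^{\rho-1}A(-b)$ and $\sigma_j^{\rho-1}A(b)$, which yields (3). Uniformity follows by applying dominated convergence along convergent sequences of $V$.

For $\rho=1$ we also have $\lambda^2J^{\rm r}\to\alpha_{ij}r^2\operatorname{sig}'(r+b)$. Its product with the limit of $\lambda e$ is negative for every $r\ne0$. This proves the radial claim, for every $B$ by linearity.

For general $B$, call a token *near* if $\Delta_j\le\tau\log^2\lambda$ for some $j\ne j^\star$. By (9) and Hölder continuity, the other tokens change $\mathbb E\varphi(g)$ by less than any power of $\tau$. Batches with two or more near tokens have probability $O(\tau^2\log^4\lambda)$. Their conditional mean is $O(\tau^{1+\rho})$ by Lemma 1, so they are negligible. Batches with one near token give the factor $B\cdot B^{-\rho}$. ∎

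The next lemma is a drift estimate of the standard kind (Hajek, 1982). Write $dZ=Z_{t+1}-Z_t$.

**Lemma 3 (Confinement).** *Let $Z_t$ be adapted, $Z_{t_0}\le1/2$, and $T$ a stopping time. For $t_0\le t<T$, suppose that $\mathbb E_t|dZ|^N\le C_Nt^{-cN}$ for all $N\ge2$, and that*
$$Z_t>1/2\quad\Longrightarrow\quad \mathbb E_t(dZ)^2\le-t^{-c}\,\mathbb E_t\,dZ .$$
*Then the probability that $Z_t\ge1$ for some $t\le T$ is $O(1/t_0)$.*

*Proof.* Put $y=(Z-1/2)_+$ and take $N\ge\max(3,2/c)$. Taylor's theorem gives
$$\mathbb E_t\,d(y^N)\le y^{N-2}(C-Nyt^c)\,\mathbb E_t(dZ)^2+Ct^{-cN}\le C't^{-2}.$$
The last step holds because the first term is positive only if $y\le Ct^{-c}$. Optional stopping and Markov's inequality finish the proof. ∎

**Step 1. Define the region.** Put $m=2+\rho$ if $\rho<1$, and $m=4$ if $\rho=1$. Then $\beta=(1-a)/(m+1)<1/4$. Call case 1 of the theorem the *growth case*. Write $\eta=t^{-a}$, $\eta'=(\log t)/t$, $q=\lambda/t^\beta$ and
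$$\chi=\eta\tau^{m+1}=q^{-m-1}/t .$$
Lyapunov's matrix equation gives an inner product $\langle\cdot,\cdot\rangle_H$ with $\langle V-V^\circ,PF(V)\rangle_H\ge c\|V-V^\circ\|_H^2$ on a ball $\|V-V^\circ\|_H\le r_1$. If $\Gamma\ne0$, shrink the ball so that $F^{\rm r}$ is bounded away from zero on it. Consider
$$Z^{(1)}=\|V-V^\circ\|_H^2/r_1^2,\quad Z^{(2)}=\lambda^3\varepsilon^2,\quad Z^{(3)}=q/q_1,\quad Z^{(4)}=2-q_1q,$$
using $Z^{(4)}$ only in the growth case. Let $T$ be the first time that one of these reaches $1$ or that $\lambda\le\lambda_1$. We choose $\lambda_1$, then $q_1$, then $t_0$ large. For small $r_0$, each $Z^{(i)}$ starts at most $1/2$.

Before $T$, Lemma 2 shows that $v=d\lambda/\lambda$ satisfies
$$\mathbb E_tv\asymp\pm\chi,\qquad \mathbb E_t|v|^N\le C_N\eta^{N-1}\chi\quad(N\ge2), \tag{10}$$
with the plus sign exactly in the growth case.

We now check Lemma 3 for each process. Its moment condition holds because router steps have $L^N$ norm $O(\eta)$, expert steps have $L^N$ norm $O(\eta')$, and $\eta'\lambda^3\le t^{-c}$.

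**Step 2. Confine the boundaries.** If $Z^{(1)}>1/2$, Lemma 2 gives
$$\mathbb E_t\,dZ^{(1)}\le-c\eta\tau^{2+\rho}+C\eta^2\tau^{1+2\rho},\qquad \mathbb E_t(dZ^{(1)})^2\le C\eta^2\tau^{1+2\rho}.$$
The ratio of the second scale to the first is $\eta\lambda^{1-\rho}\le Ct^{-a+(1-\rho)/4}$. This is polynomially small, as required.

**Step 3. Confine the experts.** Put $z=\lambda_t^3\,d(\varepsilon^2)$, so that $Z^{(2)}_{t+1}=(1+v)^3(Z^{(2)}_t+z)$. If $Z^{(2)}>1/2$, Theorem 1 gives
$$\mathbb E_tz\le\eta'(-c+C\tau+C\eta'\lambda^3)\le-c'\eta',\qquad \mathbb E_t|z|^N\le C_N(\eta'\lambda^{3/2})^N .$$
Together with (10), this shows that each monomial of degree at least two in $(v,z)$ has mean $O(t^{-c}(\eta'+\chi))$.

In the growth case $\chi=O(1/t)=o(\eta')$. Otherwise $\mathbb E_tv\le-c\chi$. In both cases,
$$\mathbb E_t\,dZ^{(2)}\le-c(\eta'+\chi),\qquad \mathbb E_t(dZ^{(2)})^2\le Ct^{-c}(\eta'+\chi).$$

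**Step 4. Confine the norm.** We have $q_{t+1}=q_t(1+v)(1+1/t)^{-\beta}$. For $q\in[q_1/2,q_1]$, (10) gives
$$\mathbb E_t\,dq\le(Cq^{-m}-\beta q/2)/t\le-c/t .$$
In the growth case, for $q\in[1/q_1,3/(2q_1)]$, it gives
$$\mathbb E_t\,dq\ge(cq^{-m}-2\beta q)/t\ge c/t .$$
On both intervals $\mathbb E_t(dq)^2\le C\eta/t$. Lemma 3 therefore applies to $Z^{(3)}$ and $Z^{(4)}$.

**Step 5. Conclude.** With probability $1-O(1/t_0)$, no $Z^{(i)}$ reaches $1$ up to time $T$. In the growth case this keeps $\lambda>t^\beta/q_1>\lambda_1$, so $T=\infty$. Theorem 1 then gives $L_t\asymp\tau_t^3\asymp t^{-3\beta}$.

Suppose $\Gamma<0$. Before $T$ we have $q<q_1$, so (10) gives $\mathbb E_t\,d\lambda\le-ct^{\beta-1}$. For $N>1/a$,
$$\mathbb E\sup_{t<T}|d\lambda|^N\le C\sum_{t\ge t_0}t^{-aN}=o(1).$$
Thus $\mathbb E\lambda_{t\wedge T}$ is bounded below, and $\mathbb E\sum_{t<T}t^{\beta-1}<\infty$. Hence $T<\infty$ almost surely. With probability tending to one, $\lambda_T\le\lambda_1$ and $\lambda_{T-1}\le2\lambda_1$. Theorem 1 gives $L_{T-1}\ge c\lambda_1^{-3}=:L_0$. ∎

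## D Proof of Theorem 4

The function $A'$ is positive and increasing, and $A'(b)\le C(1+|b|)^\rho$. Therefore
$$c\le\Psi_{ij}'(b)\le C(1+|b|)^\rho,\qquad \Psi_{ij}(0)=(\sigma_j^{\rho-1}-\sigma_i^{\rho-1})A(0)\ne0. \tag{11}$$

**Step 1. Find a stable equilibrium.** Both $F$ and its derivative in $V$ are continuous in $(V,\rho)$. The implicit function theorem continues the stable equilibrium at $\rho=1$ to nearby $\rho$.

Now let $K=2$ and $d=3$. Identify $V$ with $v=V_1-V_2$ in the plane $\Pi=n_{12}^\perp$, which contains the facet. Let $u(y)$ be the projection of $\varphi(y)$ onto $\Pi$. Up to a positive factor, $PF$ is the planar map
$$\overline F(v)=\int\Psi_{12}(v\cdot y)\,u(y)\,d\mu_{12}.$$
For a positive continuous weight $w$, put $\mathbf M_w=\int w(y)\,u(y)y^\top d\mu_{12}$. Its trace is positive. The Cauchy–Binet formula gives
$$\det\mathbf M_w=\frac12\iint w(y)w(y')\Big[\|y\|_{1+\rho}^{1+\rho}\|y'\|_{1+\rho}^{1+\rho}-\langle\varphi(y),y'\rangle\langle\varphi(y'),y\rangle\Big]d\mu_{12}\,d\mu_{12}.$$
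By Hölder's inequality, the bracket is positive unless $y$ and $y'$ are parallel. So both eigenvalues of $\mathbf M_w$ have positive real part. This applies to the Jacobian of $\overline F$ at every point.

Also $\overline F(v)-\overline F(0)=\mathbf M_wv$ for a weight with $c\le w\le C(1+\|v\|)^\rho$, by (11). This matrix has determinant at least $c$ and norm at most $C(1+\|v\|)^\rho$. Therefore
$$\|\overline F(v)-\overline F(0)\|\ge c\|v\|(1+\|v\|)^{-\rho}\to\infty\qquad(\|v\|\to\infty).$$
By Hadamard's theorem, a proper $C^1$ local diffeomorphism of the plane is a bijection. Hence $\overline F$ has exactly one zero, and it is stable.

**Step 2. Perturb the density.** Return to general $K$ and $d$. The implicit function theorem shows that a stable equilibrium and its strength depend continuously on $\pi$. This proves persistence.

Replacing $\pi$ by $(1+\vartheta)\pi$, for continuous $\vartheta$, changes $F(V^\circ)$ linearly. We claim that these changes fill the space of centered matrices. If a centered $Z$ is orthogonal to all of them, then on each facet
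$$\Psi_{ij}\big((V_i^\circ-V_j^\circ)y\big)\,\langle Z_i-Z_j,\varphi(y)\rangle=0 .$$
By (11), $\Psi_{ij}$ has a single root, and that root is nonzero. A linear function cannot equal a nonzero constant on an open subset of a linear hyperplane. Hence $\langle Z_i-Z_j,\varphi(y)\rangle=0$ on a nonempty open subset of each nonempty facet.

Since the normal has at least three nonzero entries, the coordinates of $y$ are pairwise nonproportional linear forms on the hyperplane. Along a generic short segment, the coordinates of $\varphi(y)$ are therefore nonzero multiples of $|r-r_l|^\rho$, with distinct $r_l$ outside the segment. These functions are linearly independent, because their successive derivatives give a Vandermonde system when $0<\rho<1$.

Thus $Z_i=Z_j$ across every facet. The facet graph is connected, since removing triple ties, which have codimension two, leaves $\operatorname{int}\mathcal X$ connected. So $Z=0$, which proves the claim.

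Choose $\vartheta$ whose change is $W^\star$. For small $|\epsilon|$, the density proportional to $(1+\epsilon\vartheta)\pi$ has the same stable equilibrium. Its strength is a positive multiple of $\Gamma-\epsilon$. If $\Gamma=0$, both signs occur.

**Step 3. Exchange the noise levels.** For $K=2$, the exchange replaces $\Psi_{12}(b)$ by $-\Psi_{12}(-b)$, and hence $F(V)$ by $-F(-V)$. The point $-V^\circ$ is then an equilibrium with the same Jacobian and with strength $-\Gamma$. ∎
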